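\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\def\ep{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\I{\mathbb{I}}
\def\x{\mathbf{x}}
\def\bbeta{\boldsymbol{\beta}}
\def\amin{\underline{\alpha}}
\def\amax{\overline{\alpha}}
\journal{}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of the statistical error bound in ultrahigh dimensional robust expectile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Robust expectile regression with a folded concave penalty is designed for high-dimensional data whose errors are heavy-tailed and heteroscedastic. Its statistical error bound, due to Zhao, Yan and Zhang, was derived from an analysis of pseudo true coefficients, an empirical process theorem and the general theory of non-convex $M$-estimators. In this paper, we give a short self-contained proof that needs none of these. Curvature of the loss is established on a lattice by Markov's inequality and carried to every direction by Jensen's inequality, and the penalty is then handled one coordinate at a time. The bound holds at all stationary points, has smaller constants, and does not restrict the concavity of the penalty. The printed theorem departs in three places from what its original proof uses or obtains. We follow the proof in these places, and show by examples that each correction is necessary.
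\end{abstract}

\end{frontmatter}

\section{Introduction}

Expectile regression \citep{AAP76,New87} weights positive and negative squared residuals differently, and so describes how the covariates affect the whole conditional distribution of the response. Like least squares, it is sensitive to heavy tails. \cite{ZYZ19} therefore truncated its score on both sides, in the manner of \cite{Hub64}, and added a folded concave penalty. Their main result, Theorem 3.3 of that paper, bounds the $\ell_2$ error of the estimator by a truncation bias of order $C^{1-k}$ plus a term of order $\lambda\sqrt q$. Here $C$ is the smaller truncation level, $k$ the number of error moments, $\lambda$ the penalty level and $q$ the sparsity.

The original argument is long once its references are unfolded. It first compares the true coefficients with the minimizer of the truncated population risk. It then takes restricted strong convexity from the argument of \cite{FLW17}, and finally applies Theorem 1 of \cite{LaW15} around that minimizer. The last step needs the minimizer to be sparse, which the assumptions do not guarantee. Work on $\ell_1$ and reweighted $\ell_1$ penalties avoids this detour by expanding at the true coefficients, where the score is slightly biased; see \cite{SZF20}, \cite{PSZ21} and, closest to the present setting, \cite{MTWZ24}. The main difficulty, restricted strong convexity, remains. Its usual proofs for Huber-type losses combine symmetrization, the Ledoux--Talagrand contraction principle or a Gaussian comparison, and a concentration inequality for suprema, often followed by peeling. Besides the papers above, see \cite{Loh17} and the recent treatment of localized stationary points under symmetric noise by \cite{Tak26}.

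In this paper, we prove the bound with no probabilistic tools beyond Markov's and Jensen's inequalities. The main observation is that the curvature contributed by one data point is bounded below by a nonnegative function of the form $t^2$ plus a concave function. Nonnegativity gives an exponential lower tail at each point of a lattice. Concavity shows that rounding a vector at random to the lattice costs at most a variance, which is controlled by the $\ell_1$ norm. This gives restricted strong convexity on all of $\R^p$ at once. A scalar inequality for the derivative of the penalty then finishes the proof, with no cone condition and no comparison between the concavity of the penalty and the curvature of the loss.

Several ingredients are borrowed. The weighted lattice with unbiased rounding comes from the risk bounds for $\ell_1$-penalized likelihood of \cite{BHLL08} and \cite{CaB14}. It is a form of Maurey's sampling argument, which \citet[Lemma 5.1]{Oli13} used to obtain restricted eigenvalues of quadratic forms. The lower tail estimate for nonnegative variables is standard \citep{Mau03}. We split the score into its mean and a centered part as \cite{PSZ21} and \cite{MTWZ24} do, use the side constraint as \cite{LaW15} do, and work with derivatives of the penalty as, for instance, \cite{FaZ19} do. Our contribution is the resulting proof, in particular the use of rounding for the curvature of a truncated loss.

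Section 2 sets up the loss, the penalty and the estimator. Section 3 states the theorem and compares it with the printed one. Section 4 gives the counterexamples behind the corrections; nothing in the proof depends on it. The Appendix contains the complete proof.

\section{Methodology}

\subsection{Robust Asymmetric Loss}

Fix an expectile level $\alpha\in(0,1)$ and truncation levels $C_l<0<C_u$. Write
\[
\amin=\min\{\alpha,1-\alpha\},\quad \amax=\max\{\alpha,1-\alpha\},\quad
C=\min\{C_u,|C_l|\},\quad \bar C=\max\{C_u,|C_l|\}.
\]
The asymmetric square loss is $\phi_\alpha(y)=|\alpha-\I(y<0)|\,y^2$. Its robust version $\psi_\alpha$ is the convex function with $\psi_\alpha(0)=0$ and
\[
\psi_\alpha'(y)=2\,|\alpha-\I(y<0)|\,\max\{C_l,\min\{y,C_u\}\}.
\]
We use three of its properties. For $y,t\in\R$ and $k\ge2$,
\begin{align}
|\psi_\alpha'(y)|&\le 2\min\{|y|,\bar C\},\label{size}\\
|\psi_\alpha'(y)-\phi_\alpha'(y)|&\le 2\amax\,(|y|-C)_+\le \tfrac12\amax\,|y|^kC^{1-k},\label{bias}\\
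t\,\{\psi_\alpha'(y)-\psi_\alpha'(y-t)\}&\ge 2\amin\,|t|\min\{|t|,(C-|y|)_+\}.\label{slope}
\end{align}
The last step in (\ref{bias}) is $v-1\le v^2/4\le v^k/4$ for $v\ge1$. Inequality (\ref{slope}) holds because $\psi_\alpha'$ is nondecreasing and has slope at least $2\amin$ on $[-C,C]$.

\subsection{Regularized Framework}

The observations follow the linear model
\[
Y_i=\x_i'\bbeta^*+\epsilon_i,\qquad \ep[\phi_\alpha'(\epsilon_i)\mid\x_i]=0,\qquad i=1,\ldots,n,
\]
where the pairs $(\x_i,\epsilon_i)\in\R^p\times\R$ are independent and $p\ge2$. The second equation says that the conditional $\alpha$-th expectile of the error is zero. The law of $\epsilon_i$ may depend on $\x_i$, so variance heterogeneity is included. Let $A=\{j:\beta_j^*\ne0\}$ and $q=|A|$. The penalty belongs to the class of \cite{LaW15}, which contains SCAD \citep{Fan01} and MCP \citep{Zha10}.

\begin{assumption}\label{pen}
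The function $P_\lambda$ is even and vanishes at $0$. On $(0,\infty)$ it is differentiable and nondecreasing, $P_\lambda(t)/t$ is nonincreasing, and $P_\lambda'(0^+)=\lambda L>0$. For some $\mu>0$, the function $P_\lambda(t)+\mu t^2/2$ is convex on $\R$.
\end{assumption}

The only consequence we need is
\begin{equation}\label{der}
(\lambda L-\mu t)_+\le P_\lambda'(t)\le\lambda L,\qquad t>0.
\end{equation}
The lower bound holds because $P_\lambda'\ge0$ and $P_\lambda'(t)+\mu t$ is nondecreasing. For the upper bound, $P_\lambda(t)/t$ is nonincreasing with limit $\lambda L$ at $0$, so $P_\lambda'(t)\le P_\lambda(t)/t\le\lambda L$.

With a radius $R\ge\|\bbeta^*\|_1$, the estimator is defined by the problem
\begin{equation}\label{prob}
\min_{\|\bbeta\|_1\le R}\ L_n(\bbeta)+\sum_{j=1}^pP_\lambda(\beta_j),\qquad
L_n(\bbeta)=\frac1n\sum_{i=1}^n\psi_\alpha(Y_i-\x_i'\bbeta).
\end{equation}
We call a feasible $\hat\bbeta$ \emph{stationary} if, for every feasible $\bbeta$,
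\begin{equation}\label{stat}
\langle\nabla L_n(\hat\bbeta)+g,\ \bbeta-\hat\bbeta\rangle\ge0
\end{equation}
for some $g$ with $g_j=P_\lambda'(\hat\beta_j)$ when $\hat\beta_j\ne0$ and $|g_j|\le\lambda L$ otherwise. Taking the one-sided derivative of the objective towards $\bbeta$ shows that every local minimizer is stationary.

\section{Main Results}

The conditions on the data are those of \cite{ZYZ19}, except that $k=2$ is also allowed. Here $(\x,\epsilon)$ stands for any of the pairs $(\x_i,\epsilon_i)$.

\begin{condition}\label{C1}
$\ep[|\epsilon|^k\mid\x]\le M_k<\infty$ for some $k\ge2$.
\end{condition}
\begin{condition}\label{C2}
The eigenvalues of $\Sigma=\ep\x\x'$ lie in $[\kappa_l,\kappa_u]\subset(0,\infty)$.
\end{condition}
\begin{condition}\label{C3}
$\ep\exp(\x'z)\le\exp(\kappa_0^2\|z\|_2^2/2)$ for all $z\in\R^p$.
\end{condition}

Put $\sigma=M_k^{1/k}$, so that $\ep[\epsilon^2\mid\x]\le\sigma^2$, and define
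\begin{equation}\label{const}
\kappa=\amin\kappa_l,\qquad
C_0=\max\left\{4\left(\frac{\sigma^2\kappa_u+32\kappa_0^4}{\kappa_l}\right)^{1/2},\
\left(\frac{\amax\sqrt{\kappa_u}\,M_k}{\kappa}\right)^{1/(k-1)}\right\}.
\end{equation}

\begin{theorem}\label{main}(\textbf{Statistical Error Bound})
Let Assumption \ref{pen} and Conditions \ref{C1}--\ref{C3} hold, and fix any $c_0>0$. There are positive constants $\kappa_\lambda,c_1,c_2,c_3$, depending only on $c_0,\alpha,L,\mu$ and the constants in the conditions, with the following property. If
\[
n\ge c_3R^2\log p,\qquad \kappa_\lambda\sqrt{\frac{\log p}{n}}\le\lambda\le\frac{\kappa}{6RL},\qquad C_0\le C\le\bar C\le\frac{c_0}{\lambda},
\]
then with probability at least $1-2e^{-c_1n\lambda^2}-2e^{-c_2n}$ every stationary point $\hat\bbeta$ of (\ref{prob}) satisfies
\begin{equation}\label{new}
\|\hat\bbeta-\bbeta^*\|_2\le\frac34\,\frac{\amax}{\amin}\,\frac{\sqrt{\kappa_u}}{\kappa_l}\,M_kC^{1-k}+\frac{3\lambda L\sqrt q}{2\kappa}.
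\end{equation}
In particular, for every $c\ge0$ and every $\kappa_1$ with $3\mu/4<\kappa_1\le\kappa$,
\begin{equation}\label{old}
\|\hat\bbeta-\bbeta^*\|_2\le\frac{2^k}{k-1}\,\frac{\amax}{\amin}\,\frac{\sqrt{\kappa_u}}{\kappa_l}\,(M_k+c\kappa_0^k)\,C^{1-k}+\frac{6\lambda L\sqrt q}{4\kappa_1-3\mu}.
\end{equation}
\end{theorem}

For $q\ge1$, the choices $\lambda\asymp\sqrt{\log p/n}$ and $C\asymp\bar C\asymp1/\lambda$ give the rate $\sqrt{q\log p/n}$. All four constants are explicit in the proof.

Inequality (\ref{old}) is the conclusion of Theorem 3.3 in \cite{ZYZ19}. Their $\kappa_1$ is an unspecified curvature constant for an average of terms no larger than $\amin(\x_i'\Delta)^2$. Since Condition \ref{C2} permits $\lambda_{\min}(\Sigma)=\kappa_l$, it cannot exceed $\kappa$. Thus (\ref{old}) covers it, and their requirement $\lambda\le\kappa_1/(6RL)$ implies ours. Their sample size condition also has the form $n\ge c_3R^2\log p$ with an unspecified constant. The restriction $3\mu<4\kappa_1$, without which (\ref{old}) has no meaning, is not needed for (\ref{new}); a larger $\mu$ calls for a larger $\kappa_\lambda$ instead. \cite{LaW15} had noted that such a restriction can be avoided for the capped-$\ell_1$ penalty.

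Theorem \ref{main} corrects the printed statement in three places. Each correction agrees with the original proof, and Section \ref{ex} shows that the statement is false without it.
\begin{enumerate}[(a)]
\item The printed probability is $1-c_1e^{-c_2n}$. The original proof obtains an exponent of order $n\lambda^2$, as we do. The two forms agree if the constants may depend on $\lambda$.
\item The lower bound on $\lambda$ is printed with $\kappa_1$ in place of $\kappa_\lambda$. The original proof uses a large constant $\kappa_\lambda$ that depends on the noise level.
\item The printed statement has no lower bound on $C$. The original proof requires a constant lower bound when it verifies restricted strong convexity.
\end{enumerate}

\cite{ZYZ19} reach their theorem through two bounds involving the pseudo true coefficients $\tilde\bbeta^*=\arg\min_{\bbeta\in\R^p}\ep L_n(\bbeta)$. We do not use these bounds, but they follow from the same argument.

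\begin{corollary}\label{cor}(\textbf{Approximation and Estimation Error Bounds})
\begin{enumerate}[(i)]
\item Under Conditions \ref{C1}--\ref{C3}, if $C\ge C_0$, then $\|\tilde\bbeta^*-\bbeta^*\|_2\le\amax\sqrt{\kappa_u}\,M_kC^{1-k}/(2\kappa)$.
\item If $\tilde\bbeta^*$ is feasible and has at most $q$ nonzero entries, then Theorem \ref{main}, with adjusted constants including $C_0$, also gives $\|\hat\bbeta-\tilde\bbeta^*\|_2\le3\lambda L\sqrt q/(2\kappa)$.
\end{enumerate}
\end{corollary}

The hypothesis in (ii) is used tacitly in their Theorem 3.2, and Section \ref{dense} shows that it cannot be dropped there. Theorem \ref{main} does not require it.

\section{Examples}\label{ex}

Throughout this section $\alpha=1/2$, $k=3$ and $C=\bar C$, so $\psi_\alpha'$ is the projection onto $[-C,C]$. We fix $\kappa_1\in(0,\kappa]$ and take the MCP penalty with $L=1$ and $\mu\le\kappa_1$. The last term of (\ref{old}) is then at most $6\lambda\sqrt q/\kappa_1$.

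\subsection{The Probability and the Penalty Level}

Let $\x$ consist of independent random signs and let $\epsilon\sim N(0,v^2)$ be independent of $\x$. Take $q=R=1$, $\lambda=\kappa_\lambda\sqrt{\log p/n}\to0$ and $C=c_0/\lambda$, and put $t=14\lambda/\kappa_1$. Consider the $p$ models in which $\bbeta^*$ is $t$ times a coordinate vector. Their pairwise Kullback--Leibler divergences equal $d=nt^2/v^2$. The right side of (\ref{old}) is eventually below $t/2$, so an estimator satisfying (\ref{old}) identifies the model.

We use two standard facts \citep[Chapter 2]{Tsy09}. Any test between two laws at divergence $d$ errs with probability at least $e^{-d}/4$ under one of them. Any test among $p$ laws with pairwise divergences at most $d$ errs with probability at least $1-(d+\log2)/\log p$ under one of them. By the first fact, the exponent $n\lambda^2$ in (a) has the best possible order. By the second, if $\kappa_\lambda=\kappa_1$, $v=28$ and $p\ge16$, so that $d=(\log p)/4$, then (\ref{old}) fails with probability at least $1/2$ in one of the models. Hence (b) is needed.

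\subsection{The Truncation Level}

Let $p=2$, $\x=W\zeta$, $\epsilon=v\zeta_1\xi$ and $C=v$, where $\zeta,W,\xi$ are independent. Here $\zeta$ is a pair of independent random signs; $W=10^4$ with probability $10^{-8}$ and $W=10^{-2}$ otherwise; and $\xi=1$ with probability $2/3$ and $\xi=-2$ otherwise. The conditions hold with $\kappa_l=\kappa_u\ge1$, $\kappa_0=10^4$ and $M_3=10v^3/3$. For any given $c$, fix $v$ so large that the first term of (\ref{old}) is at most $14v$.

Now $\ep\psi_\alpha'(v\xi)=v/3$, and $\psi_\alpha'$ is odd, $1$-Lipschitz and bounded by $v$. So for $\|\Delta\|_2\le20v$,
\[
-\ep\nabla_1L_n(\bbeta^*+\Delta)=\ep[W\psi_\alpha'(v\xi-W\zeta_1\zeta'\Delta)]
\ge(1-10^{-8})\,10^{-2}\left(\frac v3-\frac v5\right)-10^{-4}v>10^{-3}v.
\]
Fix $R>\|\bbeta^*\|_1+30v$ and let $n\to\infty$ with $\lambda=n^{-1/4}$. A stationary point within distance $20v$ of $\bbeta^*$ is interior, so it has $|\nabla_1L_n|\le\lambda$. By the uniform law of large numbers on this ball, with probability tending to one there is no such point, and (\ref{old}) fails. Hence (c) is needed.

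\subsection{The Pseudo True Coefficients}\label{dense}

Let $\x\sim N(0,I_p)$, $w=p^{-1/2}(1,\ldots,1)'$ and $\epsilon=\mathrm{sgn}(\x'w)\,\xi$, where $\xi+1$ is an independent standard exponential variable. Fix $C\ge C_0$. By rotational symmetry, $\tilde\bbeta^*=\bbeta^*+t_0w$ with $t_0$ independent of $p$, and $t_0\ne0$ because $\ep\psi_\alpha'(\xi)<0$. Every feasible $\bbeta$ has $|w'(\bbeta-\bbeta^*)|\le2R/\sqrt p$, so $\|\hat\bbeta-\tilde\bbeta^*\|_2\ge|t_0|-2R/\sqrt p$. This is not $O(\lambda\sqrt q)$ when $R$ and $q$ are fixed, $p\to\infty$ and $\lambda\to0$.

\section{Appendix}

Let $u$ be a unit vector, $W=\x'u/\kappa_0$, and $G$ an independent standard normal variable. Condition \ref{C3} and the inequality $e^{W^2/4}\ge1+W^4/32$ give
\begin{equation}\label{sg}
\ep e^{W^2/4}=\ep e^{GW/\sqrt2}\le\ep e^{G^2/4}=\sqrt2,\qquad \ep W^4\le16.
\end{equation}

\begin{lemma}\label{rsc}(\textbf{Restricted Strong Convexity})
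Let Conditions \ref{C1}--\ref{C3} hold and $C\ge C_0$. There are $\tau,c_2>0$, depending only on $\kappa_0$ and $\kappa_l$, such that with probability at least $1-2e^{-c_2n}$, for all $\Delta\in\R^p$,
\[
D(\Delta):=\langle\nabla L_n(\bbeta^*+\Delta)-\nabla L_n(\bbeta^*),\Delta\rangle
\ge\kappa\min\{\|\Delta\|_2^2,\|\Delta\|_2\}-\kappa\tau\frac{\log p}{n}\|\Delta\|_1^2.
\]
\end{lemma}

\noindent\textbf{Proof.}
Set $s=\kappa_l/(128\kappa_0^4)$, $K=\kappa_l+4\kappa_0^2+1/s$ and $\tau=3(8K/\kappa_l)^2$. Define
\[
h_i(t)=\min\{t^2,(C-|\epsilon_i|)_+^2\},\qquad H(z)=\frac1n\sum_{i=1}^nh_i(\x_i'z).
\]
By (\ref{slope}), for $r\ge0$ and any unit vector $u$,
\begin{equation}\label{red}
D(ru)\ge2\amin\min\{r^2,r\}\,H(u)\ge0.
\end{equation}
The claim for $\Delta=ru$ is therefore trivial if $\tau\|u\|_1^2\log p\ge n$, and it suffices to show that $H(u)\ge\kappa_l/2$ for all other unit vectors. As $\|u\|_1\ge1$ and $\tau\ge4$, we may assume $\log p\le n/4$.

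\emph{One point.} We have $h_i(t)\ge t^2\{1-2(\epsilon_i^2+t^2)/C^2\}$, since $h_i(t)=t^2$ if $|\epsilon_i|+|t|\le C$ and the braces are negative otherwise. Let $\|z\|_2^2\le2$ and $h=h_i(\x_i'z)$. By (\ref{sg}) and (\ref{const}),
\begin{equation}\label{mom}
\ep h^2\le\ep(\x_i'z)^4\le32\kappa_0^4\|z\|_2^2,\qquad
\ep h\ge\left\{\kappa_l-\frac{2(\sigma^2\kappa_u+32\kappa_0^4)}{C^2}\right\}\|z\|_2^2\ge\frac78\kappa_l\|z\|_2^2.
\end{equation}
Since $h\ge0$, it follows that $\ep e^{-sh}\le1-s\ep h+s^2\ep h^2/2\le\exp(-\frac34s\kappa_l\|z\|_2^2)$. By independence,
\begin{equation}\label{lap}
\ep e^{-snH(z)}\le e^{-snf(z)},\qquad f(z)=\tfrac34\kappa_l\min\{\|z\|_2^2,2\}.
\end{equation}
This extends to all $z\in\R^p$, because $H$ is nondecreasing along rays from the origin.

\emph{The lattice.} Let $\eta=\sqrt{3\log p/n}$ and consider the event
\begin{equation}\label{lat}
H(z)\ge f(z)-\frac{\kappa_l}{8}-\frac{\eta\|z\|_1}{s}\quad\text{for all }z\in\eta\mathbb Z^p,
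\qquad\text{and}\qquad \max_j\frac1n\sum_{i=1}^nx_{ij}^2\le4\kappa_0^2.
\end{equation}
A lattice point with $\|z\|_1=N\eta$ is reached from $0$ in $N$ coordinate steps, so there are at most $(2p)^N$ of them. The point $z=0$ is trivial. By (\ref{lap}) and Markov's inequality, the first part of (\ref{lat}) fails with probability at most
\[
e^{-sn\kappa_l/8}\sum_{N\ge1}(2p)^Np^{-3N}\le e^{-sn\kappa_l/8}.
\]
By (\ref{sg}) and Markov's inequality, the second part fails with probability at most $p(\sqrt2/e)^n\le e^{-n/4}$. Take $c_2=\min\{s\kappa_l/8,1/4\}$.

\emph{Rounding.} Fix a sample satisfying (\ref{lat}) and a unit vector $u$. Round each $u_j$ independently up or down to a multiple $Z_j$ of $\eta$, so that $\ep_ZZ_j=u_j$. The variable $Z_j$ does not take both signs, and $|Z_j|\le|u_j|+\eta$. Hence
\[
\ep_Z|Z_j|=|u_j|,\qquad \mathrm{Var}_Z(Z_j)\le(|u_j|+\eta)|u_j|-u_j^2=\eta|u_j|.
\]
The function $h_i(t)-t^2=\min\{0,(C-|\epsilon_i|)_+^2-t^2\}$ is concave, so Jensen's inequality gives
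\[
\ep_ZH(Z)\le H(u)+\frac1n\sum_{i=1}^n\mathrm{Var}_Z(\x_i'Z)\le H(u)+4\kappa_0^2\eta\|u\|_1.
\]
Also $\|Z\|_2^2\le2+2\|Z-u\|_2^2$ and $\ep_Z\|Z\|_2^2=1+\ep_Z\|Z-u\|_2^2$, so
\[
\ep_Zf(Z)\ge\tfrac34\kappa_l\,\ep_Z\left[\|Z\|_2^2-2\|Z-u\|_2^2\right]\ge\tfrac34\kappa_l(1-\eta\|u\|_1).
\]
Averaging (\ref{lat}) over $z=Z$ now yields $H(u)\ge\frac58\kappa_l-K\eta\|u\|_1$. If $\tau\|u\|_1^2\log p<n$, then $K\eta\|u\|_1<\kappa_l/8$, and so $H(u)\ge\kappa_l/2$. \qed

\bigskip
The second lemma is the usual Bernstein-type estimate for the score.

\begin{lemma}\label{score}
Let Conditions \ref{C1}--\ref{C3} hold and $S=-\nabla L_n(\bbeta^*)=n^{-1}\sum_i\psi_\alpha'(\epsilon_i)\x_i$. For $\rho>0$ and $\nu\ge30\sigma^2\kappa_0^2+\kappa_0\bar C\rho$,
\[
\|\ep S\|_2\le b:=\tfrac12\amax\sqrt{\kappa_u}\,M_kC^{1-k},\qquad
\P(\|S-\ep S\|_\infty>\rho)\le2p\,e^{-n\rho^2/(4\nu)}.
\]
\end{lemma}

\noindent\textbf{Proof.}
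By (\ref{bias}) and the model, $|\ep[\psi_\alpha'(\epsilon)\mid\x]|\le\frac12\amax M_kC^{1-k}$. As $\ep|\x'u|\le\sqrt{\kappa_u}$ for unit vectors $u$, the first claim follows.

For the second, let $\xi=\pm\psi_\alpha'(\epsilon_i)x_{ij}$, $W=|x_{ij}|/\kappa_0$ and $t=\rho/(2\nu)$. By (\ref{size}), $|t\xi|\le W$ and $\xi^2\le4\kappa_0^2\epsilon_i^2W^2\le4\kappa_0^2\epsilon_i^2e^W$. Using $e^y\le1+y+y^2e^{|y|}/2$ and $\ep e^{2W}\le2e^2<15$, we get
\[
\ep e^{t\xi}\le1+t\ep\xi+2t^2\kappa_0^2\,\ep[\epsilon_i^2e^{2W}]\le\exp(t\ep\xi+\nu t^2).
\]
For each coordinate and sign, Markov's inequality bounds the probability of a deviation above $\rho$ by $e^{n\nu t^2-nt\rho}=e^{-n\rho^2/(4\nu)}$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{main}.}
Take $\tau$ and $c_2$ from Lemma \ref{rsc}, and set
\[
\theta=\frac{\kappa}{2\kappa+3\mu}\le\frac12,\qquad \rho=\frac{\theta\lambda L}{2},\qquad \nu=30\sigma^2\kappa_0^2+\kappa_0c_0L,
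\]
\[
c_1=\frac{\theta^2L^2}{32\nu},\qquad \kappa_\lambda=c_1^{-1/2},\qquad c_3=\left(\frac{4\kappa\tau}{\theta L\kappa_\lambda}\right)^2.
\]
By Lemma \ref{score}, $\|S-\ep S\|_\infty\le\rho$ except with probability $2pe^{-2c_1n\lambda^2}\le2e^{-c_1n\lambda^2}$. Assume this bound and the conclusion of Lemma \ref{rsc}.

Let $\hat\bbeta$ be stationary, $\Delta=\hat\bbeta-\bbeta^*$ and $r=\|\Delta\|_2$. Since $\|\Delta\|_1\le2R$, the lower bounds on $n$ and $\lambda$ give
\[
\kappa\tau\frac{\log p}{n}\|\Delta\|_1\le\frac{2\kappa\tau\lambda}{\sqrt{c_3}\,\kappa_\lambda}=\rho.
\]
Taking $\bbeta=\bbeta^*$ in (\ref{stat}) gives $D(\Delta)\le\langle S-g,\Delta\rangle\le br+\rho\|\Delta\|_1-\langle g,\Delta\rangle$. Therefore
\begin{equation}\label{basic}
\kappa\min\{r^2,r\}\le br+\sum_{j=1}^p\left(\theta\lambda L|\Delta_j|-g_j\Delta_j\right).
\end{equation}
By (\ref{der}), each summand is at most $(1+\theta)\lambda L|\Delta_j|$, so the sum is at most $3\lambda LR\le\kappa/2$. Also $b\le\kappa/2$ by (\ref{const}). Thus $\min\{r^2,r\}\le(r+1)/2$, which forces $r\le1$.

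For $j\notin A$ we have $\Delta_j=\hat\beta_j$, and (\ref{der}) gives
\[
g_j\Delta_j\ge(\lambda L-\mu|\Delta_j|)_+|\Delta_j|\ge\theta(\lambda L-\mu|\Delta_j|)|\Delta_j|.
\]
So these summands are at most $\theta\mu\Delta_j^2$. The $q$ remaining ones total at most $(1+\theta)\lambda L\sqrt q\,r$, and (\ref{basic}) becomes
\[
(\kappa-\theta\mu)\,r\le b+(1+\theta)\lambda L\sqrt q.
\]
Since $\kappa-\theta\mu=\frac23\kappa(1+\theta)$, we conclude that $r\le3(b+\lambda L\sqrt q)/(2\kappa)$, which is (\ref{new}). Finally, (\ref{old}) follows from $3/4\le2^k/(k-1)$ and $0<4\kappa_1-3\mu\le4\kappa$. \qed

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor}.}
(i) Let $\delta=\tilde\bbeta^*-\bbeta^*$ and $r=\|\delta\|_2$. As $\ep\nabla L_n(\tilde\bbeta^*)=0$, inequalities (\ref{red}) and (\ref{mom}) give $\kappa\min\{r^2,r\}\le\ep D(\delta)=\langle\ep S,\delta\rangle\le br$. Since $b\le\kappa/2$, we get $r\le b/\kappa\le1/2$.

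(ii) Repeat the proof of the theorem with $\tilde\bbeta^*$ and $\epsilon_i-\x_i'\delta$ in place of $\bbeta^*$ and $\epsilon_i$. The score is now centered, so $b$ is replaced by $0$. The law of the errors enters otherwise only through the bounds $\ep[\epsilon_i^2(\x_i'z)^2]\le\sigma^2\kappa_u\|z\|_2^2$ and $\ep[\epsilon_i^2e^{2|x_{ij}|/\kappa_0}]\le15\sigma^2$. As $\|\delta\|_2\le1/2$, the Cauchy--Schwarz inequality, (\ref{sg}) and Condition \ref{C3} show that both hold for the new errors with a larger constant $\sigma$. \qed

\begin{thebibliography}{99}

\bibitem[Aigner et~al.(1976)]{AAP76}
Aigner, D.J., Amemiya, T., Poirier, D.J., 1976. On the estimation of production frontiers: maximum likelihood estimation of the parameters of a discontinuous density function. International Economic Review 17, 377--396.

\bibitem[Barron et~al.(2008)]{BHLL08}
Barron, A.R., Huang, C., Li, J.Q., Luo, X., 2008. The MDL principle, penalized likelihoods, and statistical risk. In: Festschrift for Jorma Rissanen. Tampere University Press.

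\bibitem[Chatterjee and Barron(2014)]{CaB14}
Chatterjee, S., Barron, A., 2014. Information theoretic validity of penalized likelihood. arXiv:1401.6714.

\bibitem[Fan et~al.(2017)]{FLW17}
Fan, J., Li, Q., Wang, Y., 2017. Estimation of high dimensional mean regression in the absence of symmetry and light tail assumptions. Journal of the Royal Statistical Society, Series B 79, 247--265.

\bibitem[Fan and Li(2001)]{Fan01}
Fan, J., Li, R., 2001. Variable selection via nonconcave penalized likelihood and its oracle properties. Journal of the American Statistical Association 96, 1348--1360.

\bibitem[Feng and Zhang(2019)]{FaZ19}
Feng, L., Zhang, C.-H., 2019. Sorted concave penalized regression. Annals of Statistics 47, 3069--3098.

\bibitem[Huber(1964)]{Hub64}
Huber, P.J., 1964. Robust estimation of a location parameter. Annals of Mathematical Statistics 35, 73--101.

\bibitem[Loh(2017)]{Loh17}
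Loh, P.-L., 2017. Statistical consistency and asymptotic normality for high-dimensional robust $M$-estimators. Annals of Statistics 45, 866--896.

\bibitem[Loh and Wainwright(2015)]{LaW15}
Loh, P.-L., Wainwright, M.J., 2015. Regularized $M$-estimators with nonconvexity: statistical and algorithmic theory for local optima. Journal of Machine Learning Research 16, 559--616.

\bibitem[Man et~al.(2024)]{MTWZ24}
Man, R., Tan, K.M., Wang, Z., Zhou, W.-X., 2024. Retire: robust expectile regression in high dimensions. Journal of Econometrics 239. arXiv:2212.05562.

\bibitem[Maurer(2003)]{Mau03}
Maurer, A., 2003. A bound on the deviation probability for sums of non-negative random variables. Journal of Inequalities in Pure and Applied Mathematics 4, Article 15.

\bibitem[Newey and Powell(1987)]{New87}
Newey, W.K., Powell, J.L., 1987. Asymmetric least squares estimation and testing. Econometrica 55, 819--847.

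\bibitem[Oliveira(2013)]{Oli13}
Oliveira, R.I., 2013. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

\bibitem[Pan et~al.(2021)]{PSZ21}
Pan, X., Sun, Q., Zhou, W.-X., 2021. Iteratively reweighted $\ell_1$-penalized robust regression. Electronic Journal of Statistics 15, 3287--3348.

\bibitem[Sun et~al.(2020)]{SZF20}
Sun, Q., Zhou, W.-X., Fan, J., 2020. Adaptive Huber regression. Journal of the American Statistical Association 115, 254--265.

\bibitem[Takbiri(2026)]{Tak26}
Takbiri, R., 2026. Demixing sparse signals from nonlinear observations using generalized non-convex regularization. arXiv:2607.10618.

\bibitem[Tsybakov(2009)]{Tsy09}
Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

\bibitem[Zhang(2010)]{Zha10}
Zhang, C.-H., 2010. Nearly unbiased variable selection under minimax concave penalty. Annals of Statistics 38, 894--942.

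\bibitem[Zhao et~al.(2019)]{ZYZ19}
Zhao, J., Yan, G., Zhang, Y., 2019. Robust estimation and shrinkage in ultrahigh dimensional expectile regression with heavy tails and variance heterogeneity. arXiv:1909.09302.

\end{thebibliography}

\end{document}
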